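\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\esd}{esd}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Jacobian spectra of deep orthogonal networks: all universality classes and the joint limit of width and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orthogonally initialised network can be tuned so that the spectrum of its input-output Jacobian has a nondegenerate limit at infinite depth. Pennington, Schoenholz and Ganguli found two such limits, the Bernoulli and smooth universality classes, by first sending the width to infinity. We answer two questions left open by their work: which other classes exist, and whether these limits describe networks that are deeper than they are wide. We prove that the classes of Lipschitz activations correspond one to one with the compactly supported probability measures on $[0,\infty)$. For piecewise smooth activations at small preactivation variance exactly a two-parameter family occurs, indexed by the slopes just outside the linear region. We then let the width $N$ and depth $L$ grow together. For tanh, erf, ELU and similar activations the limit law holds with no relation between $N$ and $L$. For hard tanh and its leaky variants it holds whenever $\log L=o(N)$, and it fails once $\log L$ exceeds a constant multiple of $N$.
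\end{abstract}

\section{Introduction}\label{sec:intro}
A fully connected network of width $N$ and depth $L$ with orthogonal initialisation processes an input $x^0\in\R^N$ through the recursion
\begin{equation}\label{eq:net}
h^l=\sigma_wW_lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad l\in[L].
\end{equation}
The $W_l$ are Haar distributed on $O(N)$, the biases are $b^l\sim\cN(0,\sigma_b^2I)$, all of these are independent, and the activation $\phi$ acts entrywise. Gradients are transported by the Jacobian
\[
J=(\sigma_wD_LW_L)\cdots(\sigma_wD_1W_1),\qquad D_l=\diag(\phi'(h^l)).
\]
Keeping the singular values of $J$ near one, known as dynamical isometry, accelerates training \cite{saxe,psg17} and has made plain networks with ten thousand layers trainable \cite{xiao}. Pennington, Schoenholz and Ganguli \cite{psg18} observed that when the hyperparameters are tuned to hold the variance of the spectrum of $JJ^T$ fixed, the whole spectrum converges as $L\to\infty$. Very different activations can share a limit. They identified two universality classes, one containing hard tanh and the other erf.

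This picture is incomplete in two respects. First, it does not say whether there are other classes, or how to find the class of a general activation. Second, the calculation and its rigorous versions \cite{ch,pastur} take $N\to\infty$ at fixed $L$, although the purpose of dynamical isometry is to train networks whose depth is comparable to, or far larger than, their width. We address both points. We determine all limit laws and give a rule assigning a law to each piecewise smooth activation. Already a hard tanh with a leak lies in neither known class. For saturating activations we then prove convergence of the actual Jacobian spectrum as $N$ and $L$ grow together. To our knowledge this is the first such result for nonlinear orthogonal networks in which $L/N$ may diverge.

Section \ref{sec:background} recalls the earlier theory and states Theorems \ref{thm:all}, \ref{thm:class} and \ref{thm:joint}. Section \ref{sec:analysis} derives them from lemmas proved in the appendix, and Section \ref{sec:examples} applies them to common activations.

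\section{Dynamical isometry in deep orthogonal networks}\label{sec:background}
Throughout, $\phi$ is Lipschitz, is not identically zero, and satisfies $\phi(0)=0$. We write $g=(\phi')^2$ and $H\sim\cN(0,q)$. The symbol $\esd$ denotes the empirical eigenvalue distribution, $\tr$ the trace divided by the dimension, $|\cdot|$ the Euclidean or Frobenius norm, and $\|\cdot\|$ the operator norm. Convergence of measures is weak convergence. The positive constants $c,C$ may change from line to line.

\subsection{Limiting spectra at infinite width}
Let $\mu_k=\E g(H)^k$. The edge of chaos \cite{poole,schoenholz} is parametrised by the preactivation variance $q>0$ through
\begin{equation}\label{eq:eoc}
\sigma_w^2=1/\mu_1,\qquad \sigma_b^2=q-\sigma_w^2\E\phi(H)^2,\qquad |x^0|^2=N\,\E\phi(H)^2 .
\end{equation}
We always assume \eqref{eq:eoc}. The Gaussian Poincar\'e inequality, applied to the odd extension of each half of $\phi$, gives $\sigma_b^2\geq0$, with equality only if $\phi$ is linear on each half-line. Put
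\[
Y_q=g(H)/\mu_1,\qquad v(q)=\Var Y_q=\mu_2/\mu_1^2-1 .
\]
For a compactly supported law $\nu$ on $[0,\infty)$ with positive mean, let $\psi(x)=\sum_{k\geq1}x^k\int y^k\,d\nu$. Its $S$-transform is the power series $S_\nu(z)=(1+z)\psi^{-1}(z)/z$, and free multiplicative convolution satisfies $S_{\nu\boxtimes\nu'}=S_\nu S_{\nu'}$ \cite{voiculescu}. As $N\to\infty$ with $L$ and $q$ fixed, $\esd(JJ^T)$ converges to
\[
\nu_{L,q}=\mathrm{law}(Y_q)^{\boxtimes L},
\]
which has mean one and variance $Lv(q)$. This was predicted in \cite{psg17,psg18} and proved under regularity conditions in \cite{ch,pastur}. Lemma \ref{lem:fixed} gives the version we need. The following definition formalises the double scaling of \cite{psg18}.

\begin{definition}[\textbf{critical scaling}]
A critical scaling with variance $\tau\in(0,\infty)$ is a sequence $q_L>0$ along which $Lv(q_L)\to\tau$ and $\sigma_w$ stays bounded.
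\end{definition}

If a critical scaling exists then $v$ is not constant. Hence $\sigma_b>0$, and $g$ is not almost everywhere constant. It follows that $v$ is continuous and positive on $(0,\infty)$, so $q_L$ can accumulate only at $0$ and $\infty$. The two limits found in \cite{psg18} have $q_L\to0$ and
\[
S^{\mathrm{Bernoulli}}(z)=e^{-\tau z/(1+z)},\qquad S^{\mathrm{smooth}}(z)=e^{-\tau z}.
\]
Up to a dilation, the second also governs residual networks \cite{tarnowski}.

\subsection{Finite width and the order of limits}
With Gaussian weights the ratio $L/N$ controls the fluctuations of gradients, and the order of limits matters \cite{hn}. For suitably scaled residual networks the limits of the forward covariance commute \cite{hy}. For orthogonal networks, expansions in $1/N$ indicate that finite-width corrections saturate with depth \cite{dkr,gg}, but these expansions do not establish a limiting Jacobian spectrum.

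Long products of independent invariant random matrices have also been studied, see for example \cite{gs}. The factors of $J$, however, are dependent, because $D_l$ is a function of the weights. Collins and Hayase \cite{ch} remove this dependence by splitting off the direction of the signal in each layer. We use the same decomposition. Discarding these directions is a perturbation of rank about $L$, so an argument based on rank gives nothing when $L\geq N$.

\subsection{Contribution: the universality classes and the depths at which they hold}
The class of an activation is decided by the probability measure
\[
\kappa_q(dy)=\frac{(y-1)^2\,\P(Y_q\in dy)}{v(q)},
\]
which records the squared slopes responsible for the variance.

\begin{theorem}\label{thm:all}
For every $\tau>0$ and every compactly supported probability measure $\kappa$ on $[0,\infty)$ there is a compactly supported law $\Lambda_{\tau,\kappa}$ with
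\begin{equation}\label{eq:S}
S_{\Lambda_{\tau,\kappa}}(z)=\exp\left(-\tau\int\frac{z}{1+(1-y)z}\,\kappa(dy)\right).
\end{equation}
Distinct pairs $(\tau,\kappa)$ give distinct laws, and the following hold.
\begin{enumerate}
\item[(i)] Along a critical scaling with variance $\tau$, the laws $\nu_{L,q_L}$ converge if and only if $\kappa_{q_L}$ converges to some $\kappa$. The limit is then $\Lambda_{\tau,\kappa}$.
\item[(ii)] For every such $\kappa$ there is an odd, bounded, nondecreasing Lipschitz activation, equal to the identity on $[-1,1]$, with $\kappa_q\to\kappa$ as $q\to0$. For every $\tau$ it admits a critical scaling with $q_L\to0$.
\end{enumerate}
\end{theorem}

We therefore call $\kappa$ the class. The Bernoulli class is $\delta_0$ and the smooth class is $\delta_1$. The activations built in (ii) have slopes that oscillate at the edge of the linear region. In the absence of such oscillation the class can be read off directly.

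\begin{theorem}\label{thm:class}
Suppose that $g$ is not almost everywhere constant.
\begin{enumerate}
\item[(i)] Let $g$ have one-sided limits at every point. A critical scaling with $q_L\to0$ exists if and only if $g(0^+)=g(0^-)>0$. Multiply $\phi$ by a constant to make this value one, and put
\[
a=\sup\{t\geq0: g=1\text{ a.e. on }[-t,t]\},\qquad r_\pm=\lim_{t\downarrow0}g(\pm(a+t)).
\]
If $r_+=r_-=1$ then the class is $\delta_1$. Otherwise it is
\begin{equation}\label{eq:two}
\kappa=\frac{(r_+-1)^2\,\delta_{r_+}+(r_--1)^2\,\delta_{r_-}}{(r_+-1)^2+(r_--1)^2}.
\end{equation}
\item[(ii)] Let $g$ have limits at $\pm\infty$. A critical scaling with $q_L\to\infty$ exists if and only if these limits are equal and positive. Normalise them to one. If $\int(g-1)^2dx=\infty$ then the class is $\delta_1$. Otherwise it is the image under $g$ of the probability measure proportional to $(g(x)-1)^2dx$.
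\end{enumerate}
\end{theorem}

Our result at finite width concerns activations whose slope decreases away from the origin.

\begin{definition}[\textbf{saturating activations}]
An activation is saturating if $\phi'=1-d$ almost everywhere, where $d:\R\to[0,1]$ has the following properties.
\begin{enumerate}
\item It is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.
\item There are $a,p\geq0$, not both zero, and $c_+,c_-\geq0$, not both zero, such that $d=0$ on $(-a,a)$ and $d(\pm(a+t))=(c_\pm+o(1))t^p$ as $t\downarrow0$.
\end{enumerate}
\end{definition}

For tanh $(a,p)=(0,2)$, and for hard tanh $(a,p)=(1,0)$. By Theorem \ref{thm:class}, the class at small variance is $\delta_1$ if $p>0$, and is \eqref{eq:two} with $r_\pm=(1-c_\pm)^2$ if $p=0$.

\begin{theorem}\label{thm:joint}
Let $\phi$ be saturating, let $q_L\to0$ be a critical scaling with variance $\tau$ and class $\kappa$, and let $N=N_L\to\infty$ as $L\to\infty$.
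\begin{enumerate}
\item[(i)] If $a=0$, or if $a>0$ and $\log L=o(N)$, then $\esd(JJ^T)\to\Lambda_{\tau,\kappa}$ in probability.
\item[(ii)] If $p=0$, there is a constant $C=C(\phi,\tau)$ such that whenever $\log L\geq CN$, the matrix $J$ is a multiple of an orthogonal matrix with probability tending to one. In particular the conclusion of (i) fails.
\end{enumerate}
\end{theorem}

When $a=0$ the width may thus tend to infinity arbitrarily slowly, and the hyperparameters \eqref{eq:eoc} need no correction for finite width.

\section{Analysis of the Jacobian spectrum}\label{sec:analysis}
\subsection{Derivation of Theorems \ref{thm:all} and \ref{thm:class}}
We begin with free products of many factors close to the identity. The laws \eqref{eq:S} belong to the freely infinitely divisible laws described by Bercovici and Voiculescu \cite{bv}. The first lemma is a bounded form of the limit theorems in \cite{bw,cg}, and Theorem \ref{thm:all}(i) is an application of that theory. Appendix \ref{app:free} contains a short direct proof.

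\begin{lemma}\label{lem:free}
For each $L$ let $\nu_1,\dots,\nu_L$ be laws on a fixed interval $[0,K]$ with mean one. Suppose that their largest variance tends to zero and that, for some $\tau>0$ and some probability measure $\kappa$ on $[0,K]$,
\[
\sum_l\int(y-1)^k\,d\nu_l\to\tau\int(y-1)^{k-2}\,d\kappa\qquad\text{for all }k\geq2 .
\]
Then $\nu_1\boxtimes\dots\boxtimes\nu_L$ converges, with all moments, to a compactly supported law with $S$-transform \eqref{eq:S}. The $k$th moment of the limit is
\begin{equation}\label{eq:moments}
M_k=\frac1k\,[w^{k-1}]\ \frac{1}{(1-w)^2}\exp\left(k\tau\int\frac{w}{1-yw}\,\kappa(dy)\right).
\end{equation}
\end{lemma}

The next lemma shows that asymptotic freeness is uniform in the number of factors when their total variance is bounded. Its proof, in Appendix \ref{app:uniform}, follows the evolution of trace polynomials, as Driver, Hall and Kemp \cite{dhk} do for Brownian motion on matrix groups.

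\begin{lemma}\label{lem:uniform}
Let $n\to\infty$ and let $L$ vary arbitrarily. Let $C_1,\dots,C_L$ be deterministic $n\times n$ matrices such that $G_l=C_l^TC_l$ satisfy $\tr G_l=1$, $\|G_l\|\leq K$ and $\sum_l\tr(G_l-I)^2\leq K$. Put $X=C_LO_L\cdots C_1O_1$, where the $O_l$ are independent and Haar distributed on $O(n)$. Then for each $k$ the difference between $\tr(XX^T)^k$ and the $k$th moment of $\esd(G_1)\boxtimes\dots\boxtimes\esd(G_L)$ tends to zero in mean square.
\end{lemma}

To find such a product inside $J$, assume $\sigma_b>0$ and put $n=N-1$. The vectors $\tilde b^l=W_l^Tb^l$ are independent $\cN(0,\sigma_b^2I)$ and are independent of all the weights. Add one more independent copy $\tilde b^{L+1}$, and set
\[
z^l=\sigma_wx^{l-1}+\tilde b^l,\qquad Q_l=|z^l|^2/N,\qquad u_l=z^l/|z^l|,\qquad\theta^l=W_lu_l .
\]
Then $h^l=\sqrt{NQ_l}\,\theta^l$. For a unit vector $u$ let $\Pi_u=I-uu^T$, and choose measurably an $N\times n$ matrix $U_u$ whose columns are an orthonormal basis of $u^\perp$. We can write
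\begin{equation}\label{eq:split}
W_l=\theta^lu_l^T+U_{\theta^l}O_lU_{u_l}^T,\qquad O_l\in O(n).
\end{equation}
Let $\cF_l$ be generated by $W_1,\dots,W_{l-1}$ and $\tilde b^1,\dots,\tilde b^l$. Given $\cF_l$, the vector $u_l$ is fixed and $W_l$ is Haar, so $\theta^l$ is uniform on the sphere and $O_l$ is an independent Haar matrix. Hence the $O_l$ are independent of one another and of the $\sigma$-field $\cG$ generated by all the $\theta^l$ and $\tilde b^l$. This $\sigma$-field determines the whole forward pass. Define the transverse Jacobian
\[
J^\perp=\Pi_{u_{L+1}}(\sigma_wD_LW_L)\Pi_{u_L}\cdots\Pi_{u_2}(\sigma_wD_1W_1)\Pi_{u_1}
=U_{u_{L+1}}C_LO_L\cdots C_1O_1U_{u_1}^T,
\]
where $C_l=\sigma_wU_{u_{l+1}}^TD_lU_{\theta^l}$ is $\cG$-measurable. From now on $t_l=\tr C_l^TC_l$, and $G_l=C_l^TC_l/t_l$ when $t_l>0$. At fixed depth this decomposition gives the following, see Appendix \ref{app:fixed}.

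\begin{lemma}\label{lem:fixed}
For fixed $L$ and $q$ with $\sigma_b>0$, $\esd(JJ^T)\to\nu_{L,q}$ in probability as $N\to\infty$.
\end{lemma}

Finally we need two criteria for the convergence of $\kappa_q$, which are checked in Appendix \ref{app:centre}.

\begin{lemma}\label{lem:centre}
Let $g$ be not almost everywhere constant, and suppose that $\bar v:=\E(g(H)-1)^2\to0$ as $q\to0$, or as $q\to\infty$. Then critical scalings in that direction exist for every $\tau$, and in that limit the following hold.
\begin{enumerate}
\item[(a)] If $\P(|g(H)-1|>\eta)=o(\Var g(H))$ for every $\eta>0$, then $\kappa_q\to\delta_1$.
\item[(b)] If $(\mu_1-1)^2=o(\bar v)$, then $\int f\,d\kappa_q=\E[(g(H)-1)^2f(g(H))]/\bar v+o(1)$ for every continuous $f$. This hypothesis holds as $q\to0$ whenever $g=1$ a.e.\ near the origin.
\end{enumerate}
\end{lemma}

In the two proofs below we split Gaussian integrals at the edge of the linear region, the device by which Murray, Abrol and Tanner \cite{mat} bound $\mu_2/\mu_1^2$.

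\begin{proof}[Proof of Theorem \ref{thm:all}]
We start with (ii). Let $\kappa^{(j)}$ be obtained from $\kappa$ by moving the mass of $(1-1/j,1+1/j)$ to the point $1+1/j$, so that $\kappa^{(j)}\to\kappa$. The measure $j^{-2}(y-1)^{-2}\kappa^{(j)}(dy)$ has mass at most one. Complete it to a probability measure with an atom at $1$, and let $g$ on $I_j=(1+\frac1{j+1},1+\frac1j]$ be the quantile function of this measure, transplanted affinely to $I_j$. Then
\begin{equation}\label{eq:Ij}
\int_{I_j}(g-1)^2f(g)\,dx=|I_j|\,j^{-2}\int f\,d\kappa^{(j)} .
\end{equation}
Put $g=1$ on $[0,1]$ and $g=0$ on $(2,\infty)$, extend $g$ evenly, and let $\phi(x)=\int_0^x\sqrt g$.

Let $\rho_q$ be the density of $H$, let $q\to0$, and put $j_0=\lceil q^{-2/3}\rceil$. The interval with $j=\lceil1/q\rceil$ alone shows that $\bar v\geq cq^4\rho_q(1)$. On the other hand
\[
\P(|H|>1+1/j_0)\leq\rho_q(1)e^{-cq^{-1/3}}=o(\bar v).
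\]
On each $I_j$ with $j\geq j_0$ the density $\rho_q$ varies by a factor $1+O(q^{1/3})$. By \eqref{eq:Ij} and Lemma \ref{lem:centre}(b), $\int f\,d\kappa_q$ is therefore within $o(1)$ of a weighted average of the numbers $\int f\,d\kappa^{(j)}$, $j\geq j_0$. Thus $\kappa_q\to\kappa$, and Lemma \ref{lem:centre} provides the critical scalings.

Now take any activation and any critical scaling. Since $\sigma_w$ is bounded, the variables $Y_{q_L}$ lie in a fixed interval $[0,K]$. Along any subsequence on which $\kappa_{q_L}\to\kappa$,
\[
L\,\E(Y_{q_L}-1)^k=Lv(q_L)\int(y-1)^{k-2}d\kappa_{q_L}\to\tau\int(y-1)^{k-2}d\kappa ,
\]
so Lemma \ref{lem:free} gives $\nu_{L,q_L}\to\Lambda_{\tau,\kappa}$. Together with (ii) this proves that all the laws $\Lambda_{\tau,\kappa}$ exist. The coefficients of the logarithm of \eqref{eq:S} determine $\tau$ and every moment of $\kappa$, so these laws are distinct. Part (i) follows because the probability measures on $[0,K]$ form a compact set.
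\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
As $q\to0$, the variable $g(H)$ converges in law to a fair choice between $g(0^+)$ and $g(0^-)$. Boundedness of $\sigma_w$ and $v(q_L)\to0$ force these values to be equal and positive. The converse is Lemma \ref{lem:centre}. The same argument applies as $q\to\infty$. It remains to identify the classes.

In case (i), suppose first that $r_+=r_-=1$, which is automatic if $a=0$. Given $\eta>0$, choose $t>0$ such that $|g-1|\leq\eta$ a.e.\ on $[-a-2t,a+2t]$. By the definition of $a$, the function $g$ is not a.e.\ constant on $[-a-t,a+t]$. Hence
\[
\Var g(H)\geq\rho_q(a+t)\,\inf_{m\in\R}\int_{-a-t}^{a+t}(g-m)^2dx\geq c\,\rho_q(a+t).
\]
Since $\P(|H|>a+2t)=o(\rho_q(a+t))$, Lemma \ref{lem:centre}(a) applies. If instead $(r_+,r_-)\neq(1,1)$, then $a>0$. Conditionally on $|H|>a$, the variable $g(H)$ converges in law to a fair choice between $r_+$ and $r_-$, and Lemma \ref{lem:centre}(b) gives \eqref{eq:two}.

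In case (ii), suppose that $\int(g-1)^2dx=\infty$. Fatou's lemma gives $\sqrt q\,\Var g(H)\to\infty$. The set $\{|g-1|>\eta\}$ is bounded, so it has probability $O(q^{-1/2})$, and Lemma \ref{lem:centre}(a) applies. If the integral is finite, dominated convergence gives
\[
\sqrt{2\pi q}\ \E[(g(H)-1)^2f(g(H))]\to\int(g-1)^2f(g)\,dx .
\]
In particular $\bar v\asymp q^{-1/2}$. For every $M$ we have
\[
|\mu_1-1|\leq CMq^{-1/2}+q^{-1/4}\Big(\int_{|x|>M}(g-1)^2dx\Big)^{1/2}.
\]
Thus $(\mu_1-1)^2=o(\bar v)$, and Lemma \ref{lem:centre}(b) completes the proof.
\end{proof}

\subsection{Derivation of Theorem \ref{thm:joint}}
The three lemmas in this subsection assume the hypotheses of Theorem \ref{thm:joint}(i). Write $q=q_L$, $s=\sigma_b^2/q$, $R_l=Q_l/q$ and $e(x)=x-\phi(x)$. Note that $\sigma_w\geq1$ and $\sigma_w\to1$.

Let $\E_Q$ denote expectation when $h=\sqrt{NQ}\,\theta$ with $\theta$ uniform on the unit sphere. Two quantities describe the effect of the activation: its gain on the squared length of the signal, and its mean gain on directions orthogonal to the signal,
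\[
A(h)=\frac{|\phi(h)|^2}{|h|^2},\qquad B(h)=\frac1n\sum_{i=1}^N(1-\theta_i^2)\,g(h_i).
\]
Denote their means by $\bar A(Q)$ and $\bar B(Q)$, and put
\[
m_k(Q)=\tfrac Nn\,\E_Q[(1-\theta_1^2)\,d(h_1)^k],\qquad m_e(Q)=\E_Q[e(h_1)^2]/Q .
\]
Integration by parts on the sphere, Lemma \ref{lem:sphere}, gives $\E_Q[h_1e(h_1)]/Q=m_1(Q)$. Therefore, exactly and at every width,
\begin{equation}\label{eq:AB}
\bar A=1-2m_1+m_e,\qquad\bar B=1-2m_1+m_2 .
\end{equation}
A star will denote the Gaussian counterpart of a quantity at $Q=q$, so that $m_k^*=\E d(H)^k$ and $m_e^*=\E e(H)^2/q$. The Gaussian form of \eqref{eq:AB} gives $\mu_1=1-2m_1^*+m_2^*$ and $s=\sigma_w^2(m_2^*-m_e^*)$. We have $\E[R_{l+1}\mid\cF_l]=V(R_l)$, where $V(R)=\sigma_w^2R\bar A(qR)+s$, and
\begin{equation}\label{eq:drift}
\frac{V(R)}R-1=\sigma_w^2\left[2\big(m_1^*-m_1(qR)\big)+m_e(qR)-\frac{m_e^*}R+m_2^*\Big(\frac1R-1\Big)\right].
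\end{equation}

Let $\beta(Q)=\P_Q(|h_1|>a)$ be the probability that a neuron leaves the linear region. Let $\epsilon(Q)=Q^{p/2}$ if $a=0$ and $\epsilon(Q)=(Q/a)^p$ if $a>0$, which is the order of the slope that such a neuron loses. Put $\lambda=\beta\epsilon^2$. Appendix \ref{app:layer} establishes the following estimates for a single layer.

\begin{lemma}\label{lem:layer}
There are constants $\gamma_1,\gamma_2,\omega_2>0$ and $\gamma_e,\omega_3,\omega_4,\dots$, depending only on $\phi$, such that the following hold uniformly for $Q\in[q/2,2q]$.
\begin{enumerate}
\item[(a)] For each $k\geq2$,
\[
m_1=(\gamma_1+o(1))\beta\epsilon,\quad m_2=(\gamma_2+o(1))\lambda,\quad m_e=(\gamma_e+o(1))\lambda,\quad\E_Q(g(h_1)-\bar B)^k=(\omega_k+o(1))\lambda .
\]
Moreover $m_1\to0$ and $m_e=o(m_1)$.
\item[(b)] The starred quantities satisfy (a) with the same constants, where $\bar B^*=\mu_1$. Also $L\lambda^*\to\tau/\omega_2$, $s=O(1/L)$ and $\int(y-1)^{k-2}d\kappa=\omega_k/\omega_2$. If $a>0$ then $q\sim a^2/(2\log L)$. This part needs no assumption on $N$.
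\item[(c)] $\Var_QA+\Var_QB+\E_Q[\theta_1^2d(h_1)^2]=o(\lambda)$.
\item[(d)] For fixed $R\in[1/2,2]$, the ratio $m_1(qR)/m_1^*$ has a limit in $[0,1)$ if $R<1$, and in $(1,\infty]$ if $R>1$.
\end{enumerate}
\end{lemma}

Call a family of $\cF_{l+1}$-measurable variables $X_l\geq0$, $l\in[L]$, \emph{negligible} if
\[
\E[X_l\mid\cF_l]\leq o(1)\,\big(\lambda(Q_l)+1/L\big)\quad\text{whenever }R_l\in[1/2,2],
\]
where the $o(1)$ is deterministic and independent of $l$. The next lemma, proved in Appendix \ref{app:chain}, controls the forward pass over all $L$ layers at once.

\begin{lemma}\label{lem:chain}
The following limits hold in probability.
\begin{enumerate}
\item[(a)] $\max_{l\leq L+1}|R_l-1|\to0$.
\item[(b)] If the $X_l$ are negligible then $\sum_lX_l\to0$. If $X_l$ is $\cF_{l+1}$-measurable, $\E[X_l\mid\cF_l]=0$ and the $X_l^2$ are negligible, then $\sum_lX_l\to0$ and $\prod_l(1+X_l)\to1$.
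\item[(c)] $\sum_{l\leq L}\lambda(Q_l)\to\tau/\omega_2$.
\item[(d)] $\Xi:=\prod_{l\leq L}\sigma_w^2\bar B(Q_l)\to1$.
\end{enumerate}
\end{lemma}

Appendix \ref{app:factors} converts this into information about the factors of $J^\perp$.

\begin{lemma}\label{lem:factors}
With probability tending to one, $t_l>0$ and $\|G_l\|\leq2$ for all $l$. Furthermore, in probability,
\[
\prod_lt_l\to1,\qquad\max_l\tr(G_l-I)^2\to0,\qquad\sum_l\tr(G_l-I)^k\to\tau\int(y-1)^{k-2}d\kappa\quad(k\geq2).
\]
\end{lemma}

What is left is to compare $J$ with $J^\perp$. Their difference can have full rank, and we bound it in Frobenius norm.

\begin{proof}[Proof of Theorem \ref{thm:joint}]
For (i), realise the networks for all $L$ on one probability space. Every subsequence has a further subsequence along which the conclusions of Lemma \ref{lem:factors} hold almost surely. Along it, condition on $\cG$ and apply Lemmas \ref{lem:uniform} and \ref{lem:free} to the matrices $C_l/\sqrt{t_l}$. Since $\prod_lt_l\to1$, we obtain
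\begin{equation}\label{eq:perp}
\esd\big(J^\perp(J^\perp)^T\big)\to\Lambda_{\tau,\kappa}\quad\text{in probability}.
\end{equation}

Insert \eqref{eq:split} into $J$ and expand into $2^L$ terms. The matrix $J^\perp$ is odd in every $O_l$. Given $\cG$, it is therefore orthogonal in expectation to every term that omits some $O_l$. The remaining term $J'$ satisfies $\Pi_{u_{L+1}}J'=J^\perp$, so its inner product with $J^\perp$ is $|J^\perp|^2$. Using $\E[OPO^T]=(\tr P)I$ in each layer, we conclude that
\begin{equation}\label{eq:pyth}
\E\big[|J-J^\perp|^2\mid\cG\big]=\E\big[|J|^2\mid\cG\big]-n\prod_lt_l .
\end{equation}

Next we bound $|J|^2$. The matrix $\E[W_l^TD_l^2W_l\mid\cF_l]$ commutes with every orthogonal map fixing $u_l$. Its eigenvalue on $u_l^\perp$ is thus $\bar B(Q_l)$, and its eigenvalue on $u_l$ is $N\E_{Q_l}[\theta_1^2g(h_1)]$. The conditional mean of $g(h_1)$ given $|\theta_1|$ is nonincreasing. By Chebyshev's association inequality, the second eigenvalue is at most $\E_{Q_l}g(h_1)$. This is the average of all $N$ eigenvalues, so the second eigenvalue is at most $\bar B(Q_l)$. If $J_l$ is the Jacobian of the first $l$ layers, it follows that
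\[
\E\big[|J_l|^2\mid\cF_l\big]\leq\sigma_w^2\bar B(Q_l)\,|J_{l-1}|^2,\qquad\text{and hence}\qquad\E\big[|J|^2/\Xi\big]\leq N .
\]
As $\Xi$ is positive and $\cG$-measurable, \eqref{eq:pyth} now gives
\[
\E\,\frac{|J-J^\perp|^2}{N\,\Xi}\leq1-\E\,\frac{n\prod_lt_l}{N\,\Xi}.
\]
The last fraction is nonnegative and tends to one in probability. By Fatou's lemma the left side tends to zero, so $|J-J^\perp|^2/N\to0$ in probability. Lemma \ref{lem:perturb} and \eqref{eq:perp} prove (i).

For (ii), $p=0$ means that $a>0$ and $\epsilon=1$. By Lemma \ref{lem:layer}(b), both $\sigma_w^{2L}$ and $Ls$ are eventually bounded by constants depending only on $\phi$ and $\tau$. Consider the linear network with the same input, weights and biases, and let $\tilde R_l$ be the squared norm of its $l$th preactivation divided by $Nq$. Then $\E\tilde R_1=1$, $\Var\tilde R_1\to0$, and
\[
\tilde R_{l+1}=\sigma_w^2\tilde R_l+s+X_l,
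\]
where the $X_l$ are martingale differences of conditional variance $(4\sigma_w^2s\tilde R_l+2s^2)/N$. The means $\E\tilde R_l$ are bounded, so the martingale part of $\sigma_w^{-2l}\tilde R_l$ has total variance $O(1/N)$. By Doob's inequality there is $C=C(\phi,\tau)$ such that $\max_l\tilde R_l\leq C$ with probability tending to one. If $\log L\geq CN$ then $NqC\leq(1+o(1))a^2/2$. On this event every preactivation of the linear network lies in $(-a,a)^N$, so it coincides with \eqref{eq:net} and $J=\sigma_w^LW_L\cdots W_1$. Its spectrum is a point mass, whereas $\Lambda_{\tau,\kappa}$ has variance $\tau$.
\end{proof}

\subsection{Discussion and consequences for initialisation}
Two features of the proof explain why such large depths are allowed. The first is that the same term $m_1$ appears in both halves of \eqref{eq:AB}. For tanh it has order $L^{-1/2}$, so a relative error of order $1/N$ in it could accumulate to $\sqrt L/N$ over the layers. It cancels exactly when the growth of the Jacobian is compared with that of the signal. The second concerns $a>0$. There $\beta(Q)$ is so sensitive to $Q$ that our estimates do not determine it in any one layer. Its sum over the layers is nevertheless fixed, because saturation must remove the energy that the gain and the biases add.

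Formula \eqref{eq:moments} also orders the classes. It gives
\[
M_1=1,\qquad M_2=1+\tau,\qquad M_3=1+\Big(2+\int y\,d\kappa\Big)\tau+\tfrac32\tau^2,
\]
and every $M_k$ is a polynomial with nonnegative coefficients in the moments of $\kappa$. For a given $\tau$, the Bernoulli class therefore minimises every moment among all classes. It also minimises the upper edge of the support, which equals $\lim_kM_k^{1/k}$. Among classes supported in $[0,1]$, the smooth class maximises these quantities.

\section{Examples}\label{sec:examples}
Table \ref{tab} applies the theorems to common activations, each multiplied by a constant where a normalisation is required. By a leaky hard tanh we mean the continuous function equal to the identity on $[-1,1]$, with constant slopes $t_+,t_-\in[0,1)$ to the right and left of this interval. With equal slopes, its classes form a path from the Bernoulli class to the smooth class. The activation $x-\tanh x$ shows that a real analytic function can also lie outside both.

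\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Activation & Scaling & Class $\kappa$ & Theorem \ref{thm:joint}(i)\\
\midrule
tanh, erf, arctan, softsign, ELU & $q\to0$ & $\delta_1$ & any $N\to\infty$\\
SiLU, GELU, sine & $q\to0$ & $\delta_1$ & not covered\\
hard tanh, $\max(x,-1)$ & $q\to0$ & $\delta_0$ & $\log L=o(N)$\\
leaky hard tanh, $t_+=t_-=t$ & $q\to0$ & $\delta_{t^2}$ & $\log L=o(N)$\\
leaky hard tanh, $t_+\neq t_-$ & $q\to0$ & \eqref{eq:two} with $r_\pm=t_\pm^2$ & $\log L=o(N)$\\
soft thresholding & $q\to\infty$ & $\delta_0$ & not covered\\
$x-\tanh x$ & $q\to\infty$ & has a density on $(0,1)$ & not covered\\
ReLU, leaky ReLU, SELU & none exists & & \\
\bottomrule
\end{tabular}
\caption{Universality classes of common activations, and the widths for which the joint limit is proved.}\label{tab}
\end{table}

\section{Conclusion and open directions}
We have determined every limiting Jacobian spectrum of a critically scaled orthogonal network, and shown that the two known classes are single points in an infinite-dimensional family. For saturating activations these laws remain valid when the depth far exceeds the width: at any depth for tanh, and at subexponential depth for hard tanh, where an exponential restriction is necessary.

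Our results concern the bulk of the spectrum and do not control individual extreme singular values. The joint limit is proved only for saturating activations, whose variance map has an attracting fixed point, and its range of validity for SiLU or GELU is open. It would also be of interest to identify the hard tanh spectrum when $\log L/N$ tends to a small positive constant.

\appendix
\section{Supporting lemmas}
This appendix collects the standard facts on which the proofs rely.

\begin{lemma}[asymptotic freeness \cite{cs}]\label{lem:af}
Let $G_n,P_n$ be deterministic positive semidefinite $n\times n$ matrices of bounded operator norm, with $\esd(G_n)\to\nu$ and $\esd(P_n)\to\nu'$. If $O$ is Haar on $O(n)$, then $\tr(G_nOP_nO^T)^k$ converges in probability to the $k$th moment of $\nu\boxtimes\nu'$.
\end{lemma}

\begin{lemma}\label{lem:var}
If $\theta$ is uniform on the unit sphere of $\R^N$ and $f$ is bounded and measurable on $[-1,1]$, then $\Var\sum_if(\theta_i)\leq2N\Var f(\theta_1)$.
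\end{lemma}
\begin{proof}
Carlen, Lieb and Loss \cite{cll} prove that $\E\prod_if_i(\theta_i)\leq\prod_i(\E f_i(\theta_i)^2)^{1/2}$ for nonnegative $f_i$. Take $f_i=1+t(f-\E f(\theta_1))$ and compare the coefficients of $t^2$ as $t\to0$.
\end{proof}

\begin{lemma}\label{lem:sphere}
The density of $\sqrt N\theta_1$ is $c_N(1-x^2/N)_+^{(N-3)/2}$, where $c_N\to(2\pi)^{-1/2}$. It converges locally uniformly to the standard Gaussian density and, for $N\geq6$, is at most $Ce^{-x^2(1-3/N)/2}$. For Lipschitz $f$,
\[
(N-1)\,\E[\theta_1f(\theta_1)]=\E[(1-\theta_1^2)f'(\theta_1)].
\]
\end{lemma}
The identity follows by integrating $f'$ by parts against $(1-t^2)^{(N-1)/2}$.

\begin{lemma}[{see \cite[Appendix A]{bs}}]\label{lem:perturb}
For $N\times N$ matrices $X,X'$, the empirical distribution functions of the singular values differ by at most $\operatorname{rank}(X-X')/N$. The ordered singular values satisfy $\sum_i(s_i(X)-s_i(X'))^2\leq|X-X'|^2$.
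\end{lemma}

\section{Proofs for Section \ref{sec:analysis}}
\subsection{Lemma \ref{lem:free}}\label{app:free}
\begin{proof}
We work with formal power series, and all error terms are understood coefficient by coefficient. Let $v_l$ be the variance of $\nu_l$ and put
\[
\Phi_l(\zeta)=\sum_{k\geq2}\zeta^{k-2}\int(y-1)^kd\nu_l=O(v_l).
\]
With $x=\zeta/(1+\zeta)$ we have $(1-xy)^{-1}=(1+\zeta)/(1-\zeta(y-1))$. Since $\nu_l$ has mean one,
\[
\psi_l(x)=\zeta+\zeta^2(1+\zeta)\Phi_l(\zeta).
\]
Solving $\psi_l=z$ gives $\zeta=z-z^2(1+z)\Phi_l(z)+O(v_l^2)$, and hence $\log S_{\nu_l}(z)=-z\Phi_l(z)+O(v_l^2)$. As $\sum_lv_l^2\to0$, the product of the $S$-transforms converges to \eqref{eq:S}.

By Lagrange inversion, the $k$th moment of a law is $\frac1k[z^{k-1}]((1+z)/S(z))^k$. The moments therefore converge, and the substitution $w=z/(1+z)$ in this residue gives \eqref{eq:moments}. Cauchy's estimate on a small circle gives $M_k\leq C^k$. Thus the $M_k$ are the moments of a unique law, which has compact support, and weak convergence follows.
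\end{proof}

\subsection{Lemma \ref{lem:uniform}}\label{app:uniform}
\begin{proof}
Fix an integer $m$. For a partition $\alpha$ of $m$ put $p_\alpha(P)=\prod_i\tr P^{\alpha_i}$, and for a law $\nu$ let $p_\alpha(\nu)$ be the corresponding product of moments. On pairs of symmetric matrices, $\E p_\alpha(GOPO^T)$ is a polynomial, homogeneous of degree $m$ in each argument and invariant under orthogonal conjugation of either. It is therefore symmetric in each of the two lists of eigenvalues. For $n\geq m$ there are unique coefficients, indexed by partitions of $m$, with
\begin{equation}\label{eq:coef}
\E p_\alpha(GOPO^T)=\sum_{\alpha',\alpha''}c^n_{\alpha\alpha'\alpha''}\,p_{\alpha'}(P)\,p_{\alpha''}(G).
\end{equation}

These coefficients converge. The vectors of the first $m$ moments of laws on $[0,1]$ fill a set with nonempty interior, so the functions $p_\alpha$ are linearly independent on such laws. Choose laws $\nu_i$ for which the square matrix $(p_\alpha(\nu_i))$ is invertible. Apply \eqref{eq:coef} to diagonal matrices with entries in $[0,1]$ whose spectra tend to $\nu_i$ and $\nu_j$. The left sides converge by Lemma \ref{lem:af}, and solving the linear system shows that $c^n\to c^\infty$ for some $c^\infty$. Passing to the limit for arbitrary compactly supported laws on $[0,\infty)$ then gives
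\[
p_\alpha(\nu\boxtimes\nu')=\sum_{\alpha',\alpha''}c^\infty_{\alpha\alpha'\alpha''}\,p_{\alpha'}(\nu)\,p_{\alpha''}(\nu').
\]

Define matrices $T^n(G)$ by $T^n(G)_{\alpha\alpha'}=\sum_{\alpha''}c^n_{\alpha\alpha'\alpha''}p_{\alpha''}(G)$, and define $T^\infty(G)$ in the same way using $c^\infty$. Uniqueness in \eqref{eq:coef} gives $T^n(I)=T^\infty(I)=I$. Let $v_l=\tr(G_l-I)^2$. Because $\tr G_l=1$ and $\|G_l\|\leq K$, we have $|p_\alpha(G_l)-1|\leq Cv_l$. Consequently
\[
\|T^n(G_l)-I\|+\|T^\infty(G_l)-I\|\leq Cv_l,\qquad\|T^n(G_l)-T^\infty(G_l)\|\leq C|c^n-c^\infty|\,v_l .
\]
Both ordered products over $l$ have norm at most $e^{CK}$. By telescoping, they differ by at most $CKe^{CK}|c^n-c^\infty|$, a bound which does not involve $L$. Applied to the all-ones vector, the first product gives $\E p_\alpha(XX^T)$ and the second gives $p_\alpha(\boxtimes_l\esd(G_l))$. The choices $\alpha=(k)$ and $\alpha=(k,k)$ prove the lemma.
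\end{proof}

\subsection{Lemma \ref{lem:fixed}}\label{app:fixed}
\begin{proof}
All limits are in probability. By \eqref{eq:eoc}, $Q_1\to q$. Suppose that $Q_l\to q$, and let $f$ be measurable with at most quadratic growth. Given $Q_l$, the mean of $N^{-1}\sum_if(h_i^l)$ tends to $\E f(H)$ by Lemma \ref{lem:sphere} and dominated convergence, and its variance tends to zero by Lemma \ref{lem:var}. Taking $f=\phi^2$ gives $Q_{l+1}\to\sigma_w^2\E\phi(H)^2+\sigma_b^2=q$. By induction, $\esd(\sigma_w^2D_l^2)\to\mathrm{law}(Y_q)$ for every $l$.

Apart from one zero, $C_l$ has the singular values of $\sigma_w\Pi_{u_{l+1}}D_l\Pi_{\theta^l}$, which differs from $\sigma_wD_l$ by a matrix of rank at most two. The operator norms are bounded, so $t_l\to1$ and $\esd(G_l)\to\mathrm{law}(Y_q)$ with all moments. Lemma \ref{lem:uniform}, applied given $\cG$, yields $\esd(J^\perp(J^\perp)^T)\to\nu_{L,q}$. Since $\operatorname{rank}(J-J^\perp)\leq L+1$, Lemma \ref{lem:perturb} finishes the proof.
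\end{proof}

\subsection{Lemma \ref{lem:centre}}\label{app:centre}
\begin{proof}
From $\bar v\to0$ we get $\mu_1\to1$ and $v\to0$. As $v$ is continuous and positive, the intermediate value theorem gives, for large $L$, solutions of $Lv(q_L)=\tau$ that tend in the required direction.

For (a), $Y_q$ is bounded and $|Y_q-g(H)|\leq C|\mu_1-1|$. So eventually
\[
\kappa_q\{|y-1|>2\eta\}\leq C\,\P(|g(H)-1|>\eta)/v(q),
\]
which tends to zero. For (b), the same bound shows that $(Y_q-1)/\sqrt{\bar v}$ and $(g(H)-1)/\sqrt{\bar v}$ differ uniformly by $o(1)$. The latter has second moment one. Hence $v\sim\bar v$, and the claim follows from the uniform continuity of $f$ on compact sets. Finally, if $g=1$ a.e.\ on $[-a,a]$ with $a>0$, then Cauchy--Schwarz gives $(\mu_1-1)^2\leq\P(|H|>a)\,\bar v$.
\end{proof}

\subsection{Lemma \ref{lem:layer}}\label{app:layer}
\begin{proof}
It suffices to argue along an arbitrary sequence $Q\in[q/2,2q]$. We treat the spherical and Gaussian cases together. In the spherical case with $a>0$ we use $Nq\to\infty$, which is deduced below from the Gaussian case alone.

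Condition on $|h_1|>a$. Put $T=|h_1|/\sqrt Q$ if $a=0$, and $T=a(|h_1|-a)/Q$ if $a>0$. The sign of $h_1$ is uniform and independent of $T$. If $a=0$, Lemma \ref{lem:sphere} shows that $T$ converges in law to the modulus $T_\infty$ of a standard Gaussian, with uniformly subgaussian tails. If $a>0$, write $x=a+Qt/a$. The logarithmic derivative of the density of $T$ at $t$ is
\[
-\frac xa\quad\text{(Gaussian case)},\qquad-\frac xa\cdot\frac{(N-3)Q}{NQ-x^2}\quad\text{(spherical case)}.
\]
Both are at most $-1/2$ on the support and tend to $-1$ locally uniformly. So $T$ converges in law to a standard exponential variable $T_\infty$, with uniformly exponential tails.

In either case $d(x)\leq C(|x|-a)^p$ for all $|x|>a$. Hence $d(h_1)/\epsilon\leq CT^p$, and $d(h_1)/\epsilon$ converges with all moments to $\zeta=c_\pm T_\infty^p$, where the sign is a fair choice. Removing the conditioning,
\[
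\E_Qd(h_1)^k=(\E\zeta^k+o(1))\,\beta\epsilon^k\qquad(k\geq1).
\]
On the event $|h_1|>a$ we have $\theta_1^2=T^2/N$ if $a=0$, and $\theta_1^2\leq C(1+T)^2/(Nq)$ if $a>0$. Thus $\E_Q[\theta_1^2d(h_1)^k]=o(\beta\epsilon^k)$. This gives the estimates of $m_1$ and $m_2$, with $\gamma_k=\E\zeta^k$, and the estimate of the last term in (c). Also $m_1\to0$, because $\epsilon\to0$ if $a=0$ and $\beta\leq Q/a^2$ if $a>0$.

By monotonicity, $|e(x)|\leq(|x|-a)_+d(x)$. If $a>0$ this gives $m_e=O(q\lambda)$, so $\gamma_e=0$. If $a=0$, then $|e(h_1)|/(\sqrt Q\epsilon)$ converges with all moments to $T_\infty\zeta/(p+1)$, whose second moment is $\gamma_e$. In both cases $m_e=o(m_1)$ and $\E_Q[h_1^2e(h_1)^2]=O(Q^2\lambda)$.

For the centred moments, write $g-\bar B=-(2d-d^2)+(2m_1-m_2)$. If $a=0$, this expression divided by $\epsilon$ converges with all moments to $-2(\zeta-\E\zeta)$. So $\omega_2=4\Var\zeta>0$ and $\omega_k=0$ for $k\geq3$. If $a>0$, the second bracket is $O(\beta\epsilon)=o(\epsilon)$, and the event $|h_1|\leq a$ contributes $O(\beta^2\epsilon^2)=o(\lambda)$. We obtain $\omega_2=4\E\zeta^2$ and $\omega_k=0$ for $k\geq3$ when $p>0$, and $\omega_k=\E((1-\zeta)^2-1)^k$ when $p=0$. This proves (a).

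The Gaussian case of (a) gives $\E(Y_q-1)^k=(\omega_k+o(1))\lambda^*$. This yields the limit of $L\lambda^*$ and the moments of $\kappa$, and then $s\leq\sigma_w^2m_2^*=O(1/L)$. If $a>0$ then $\log L\sim-\log\lambda^*\sim a^2/(2q)$. This proves (b), and shows that $\log L=o(N)$ implies $Nq\to\infty$.

For (c), write
\[
1-A=\frac1{NQ}\sum_i\big(h_i^2-\phi(h_i)^2\big),\qquad1-B=\frac1n\sum_i(1-\theta_i^2)(1-g(h_i)).
\]
We have $0\leq x^2-\phi(x)^2\leq2|xe(x)|$ and $0\leq1-g\leq2d$. Lemma \ref{lem:var} shows that both variances are $O(\lambda/N)$.

For (d), the limit is $R^{p/2}$ if $a=0$. If $a>0$, put $t=a/\sqrt Q$, so that $t\to\infty$ and $t^2=o(N)$. The upper bound in Lemma \ref{lem:sphere}, together with the lower bound obtained by integrating the density over $[t,t+1]$, gives $\log\beta(Q)\sim-a^2/(2Q)$. Since $\log\beta^*\sim-a^2/(2q)$, the limit is $0$ for $R<1$ and $\infty$ for $R>1$.
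\end{proof}

\subsection{Lemma \ref{lem:chain}}\label{app:chain}
\begin{proof}
Let $l_*$ be the first $l\leq L$ with $R_l\notin[1/2,2]$, or $L+1$ if there is none. By \eqref{eq:drift}, $m_e=o(m_1)$ and $m_2^*\leq m_1^*$, we have for large $L$
\[
V(R)-R\leq-\tfrac12m_1(qR)+Cm_1^*\qquad\text{on }[1/2,2].
\]
Sum this up to time $l_*$, and use $R_{l_*}\geq0$, $\E R_1=1$ and $Lm_1^*\geq Lm_2^*\geq c$. We obtain
\begin{equation}\label{eq:budget}
\E\sum_{l<l_*}m_1(Q_l)=O(Lm_1^*),\qquad\E\sum_{l<l_*}\lambda(Q_l)=O(1).
\end{equation}
The second bound follows from the first on multiplying by $\epsilon(q)$. In particular $\E\sum_{l<l_*}X_l\to0$ for every negligible family. One such family is $(R_{l+1}-V(R_l))^2$, because Lemma \ref{lem:layer}(b,c) applies to
\[
\Var(R_{l+1}\mid\cF_l)\leq\sigma_w^4R_l^2\Var_{Q_l}A+(4\sigma_w^2sR_l+2s^2)/N .
\]

\emph{Part (a).} On each half-line, $|\phi(x)|$ is nondecreasing in $|x|$, and $\phi(x)/x$ is nonnegative and nonincreasing in $|x|$. Hence $V$ is continuous and nondecreasing, and $V(R)/R$ is strictly decreasing. By \eqref{eq:drift} and Lemma \ref{lem:layer}(d), for each fixed $R\neq1$ in $[1/2,2]$ the number $V(R)-R$ eventually has the sign of $1-R$. So $V$ has a unique fixed point $R^\circ$, and $R^\circ\to1$. Moreover $V(R)$ always lies between $R$ and $R^\circ$, which gives
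\[
\E[(R_{l+1}-R^\circ)^2\mid\cF_l]\leq(R_l-R^\circ)^2+\Var(R_{l+1}\mid\cF_l).
\]
Fix $\eta\in(0,1/4)$ and stop at the first $l$ with $|R_l-R^\circ|>\eta$, or at $L+1$. For large $L$ this time is at most $l_*$, so
\[
\eta^2\,\P\Big(\max_{l\leq L+1}|R_l-R^\circ|>\eta\Big)\leq\E(R_1-R^\circ)^2+\E\sum_{l<l_*}\Var(R_{l+1}\mid\cF_l)\to0 .
\]
Here we used $\Var R_1=O(s/N)$. This proves (a), and shows that $\P(l_*=L+1)\to1$.

\emph{Part (b).} The first claim now follows from Markov's inequality. For the second, $\sum_{l<l_*}X_l$ has second moment $\E\sum_{l<l_*}X_l^2\to0$. The product tends to one because $\sum_lX_l$ and $\sum_lX_l^2$ both tend to zero.

\emph{Part (c).} Apply (b) to $X_l=R_{l+1}/V(R_l)-1$, noting that $V\geq1/2$ on $[1/2,2]$. With (a), this gives
\begin{equation}\label{eq:balance}
\prod_{l\leq L}\frac{V(R_l)}{R_l}=\frac{R_{L+1}}{R_1}\prod_{l\leq L}(1+X_l)^{-1}\to1 .
\end{equation}
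By \eqref{eq:drift} and \eqref{eq:budget}, the numbers $V(R_l)/R_l-1$ tend to zero uniformly, and their absolute values sum to $O_P(Lm_1^*)$. Taking logarithms in \eqref{eq:balance} shows that their sum is $o_P(Lm_1^*)$. The last three terms in \eqref{eq:drift} also sum to $o_P(Lm_1^*)$, by (a) and Lemma \ref{lem:layer}. Therefore
\[
\sum_{l\leq L}m_1(Q_l)=(1+o_P(1))\,Lm_1^* .
\]
Since $\epsilon(Q_l)/\epsilon(q)\to1$ uniformly, Lemma \ref{lem:layer}(a,b) turns this into $\sum_l\lambda(Q_l)=(1+o_P(1))L\lambda^*$, which is (c).

\emph{Part (d).} By \eqref{eq:AB},
\[
\sigma_w^2\bar B(Q_l)-\frac{V(R_l)}{R_l}=\sigma_w^2\Big[m_2(Q_l)-m_e(Q_l)-\frac{m_2^*-m_e^*}{R_l}\Big].
\]
The absolute values of these differences sum to $O_P(1)$. Their signed sum is
\[
(\gamma_2-\gamma_e)\Big(\sum_l\lambda(Q_l)-L\lambda^*\Big)+o_P(1),
\]
which tends to zero by (c). Both $\sigma_w^2\bar B(Q_l)$ and $V(R_l)/R_l$ tend to one uniformly in $l$, so the differences of their logarithms also sum to $o_P(1)$. Now \eqref{eq:balance} gives $\Xi\to1$.
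\end{proof}

\subsection{Lemma \ref{lem:factors}}\label{app:factors}
\begin{proof}
Abbreviate $\theta=\theta^l$, $B_l=B(h^l)$ and $\bar B_l=\bar B(Q_l)$, and put $\xi_l=U_\theta^TD_lu_{l+1}$. Then $|\xi_l|\leq1$ and
\[
C_l^TC_l=\sigma_w^2\big(U_\theta^TD_l^2U_\theta-\xi_l\xi_l^T\big),\qquad\hat t_l:=t_l/\sigma_w^2=B_l-|\xi_l|^2/n .
\]
Since $U_\theta^T\theta=0$, $\|D_l\|\leq1$ and $z^{l+1}=\sigma_wh^l-\sigma_we(h^l)+\tilde b^{l+1}$,
\[
|\xi_l|\leq|(I-D_l)\theta|+|u_{l+1}-\theta|\leq|(I-D_l)\theta|+\frac{2|e(h^l)|+2|\tilde b^{l+1}|}{|h^l|}.
\]
For $R_l\in[1/2,2]$ it follows that $\E[|\xi_l|^2\mid\cF_l]\leq C\big(N\E_{Q_l}[\theta_1^2d(h_1)^2]+m_e(Q_l)+s\big)$. By Lemma \ref{lem:layer}, the three families
\begin{equation}\label{eq:negl}
|(I-D_l)\theta|^2/N,\qquad|\xi_l|^2/N,\qquad(B_l-\bar B_l)^2
\end{equation}
are negligible. As $\bar B\to1$ uniformly on $[q/2,2q]$, Lemma \ref{lem:chain}(b) gives $\max_l|\hat t_l-1|\to0$, $\prod_lB_l/\bar B_l\to1$ and $\prod_l\hat t_l/B_l\to1$. Lemma \ref{lem:chain}(d) then gives $\prod_lt_l\to1$. Also $\|G_l\|\leq1/\hat t_l\leq2$ for all $l$ with probability tending to one.

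Next consider the diagonal matrices $\Gamma_l=D_l^2-\bar B_lI$, whose operator norms are at most one. Fix $k\geq2$. By Lemmas \ref{lem:layer}(a) and \ref{lem:var}, the conditional mean of $\tr\Gamma_l^k$ is $(\omega_k+o(1))\lambda(Q_l)$ and its conditional variance is $O(\lambda(Q_l)/N)$. Lemma \ref{lem:chain}(b,c) yields
\begin{equation}\label{eq:Gamma}
\sum_l\tr\Gamma_l^k\to\tau\omega_k/\omega_2,\qquad\max_l\tr\Gamma_l^2\to0 .
\end{equation}
For the second limit we used that $\lambda\to0$ uniformly and that the squared fluctuations sum to $o_P(1)$.

It remains to compare $\Gamma_l$ with $\Delta_l=U_\theta(G_l-I)U_\theta^T$. We have
\[
\hat t_l\Delta_l=\Pi_\theta\Gamma_l\Pi_\theta+(\bar B_l-\hat t_l)\Pi_\theta-U_\theta\xi_l\xi_l^TU_\theta^T,
\]
and therefore
\[
\frac{|\hat t_l\Delta_l-\Gamma_l|^2}N\leq3\left[\frac{4|\Gamma_l\theta|^2}N+(\bar B_l-\hat t_l)^2+\frac{|\xi_l|^2}N\right].
\]
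Here $|\Gamma_l\theta|^2\leq8|(I-D_l)\theta|^2+2(1-\bar B_l)^2$, and $(1-\bar B)^2\leq4m_1^2\leq4m_2$ by Jensen's inequality. By \eqref{eq:negl} the right side is negligible. Together with $\max_l|\hat t_l-1|\to0$ and \eqref{eq:Gamma}, this gives $N^{-1}\sum_l|\Delta_l-\Gamma_l|^2\to0$ in probability.

For symmetric $N\times N$ matrices of operator norm at most one, telescoping gives
\[
|\tr\Delta^k-\tr\Gamma^k|\leq\frac kN\,|\Delta-\Gamma|\,\big(|\Delta|+|\Gamma|\big).
\]
Summing over $l$ and applying Cauchy--Schwarz transfers both limits in \eqref{eq:Gamma} to the $\Delta_l$. Finally $\tr(G_l-I)^k=\frac Nn\tr\Delta_l^k$, and $\omega_k/\omega_2=\int(y-1)^{k-2}d\kappa$ by Lemma \ref{lem:layer}(b).
\end{proof}

\end{document}
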